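# Dense jumps in the equilibrium of a five queue arrival game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fluid concert queueing game in which each class of users has a fixed route and a linear cost. For two classes with unequal preferences and two queues in tandem, Bandyopadhyay and Juneja showed that the parameters split into finitely many regimes, each with an explicit piecewise linear equilibrium. They suggested that the number of regimes grows quickly with the network. We show that such a description can fail altogether. We give a feed-forward network with five queues and four classes, and a non-empty open set of parameters, on which the equilibrium is unique and the arrival rate of one class jumps at a dense subset of its arrival interval. On this set, the equilibrium cost of that class is a strictly concave function of its population size, with a dense set of kinks. Consequently, even countably many rational formulas cannot give the cost on any open part of the set.

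## 1 Introduction

**Motivation:** When users choose their time of arrival at a facility that opens at a fixed hour, fluid models with linear costs tend to give simple answers. At a single queue, and in networks with homogeneous routes, users arrive at constant rates over a few intervals [11, 12]. Bandyopadhyay and Juneja [3] asked how much of this survives when routes differ between classes.

For two classes with unequal preferences at two tandem queues, they found a unique, piecewise linear equilibrium, with four regimes for one routing and eight for another. Its rates, breakpoints and costs are given by finitely many rational functions of the parameters. They took this as evidence of a combinatorial blow up in larger networks. We ask whether a larger network need have a list of regimes at all.

**Problem description:** We keep the model of [3] and enlarge only the network. Three classes pass through a common entrance, then through three different counters, and then through a common exit. A fourth class uses only the third counter. One may picture a clinic with a registration desk, three departments and a cashier, where one department also takes walk-ins. No user chooses a route or visits a queue twice.

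**Brief overview of results:** We exhibit a non-empty open subset of the thirteen dimensional parameter space on which every instance has the following properties.

**1)** The equilibrium exists and is unique.

**2)** Class 3 arrives over an interval, at a strictly increasing rate that increases only by jumps. Its arrival profile is linear on no subinterval of its support.

**3)** The equilibrium cost of class 3 is strictly concave in the size of that class, and is non-differentiable at a dense set of sizes.

So the closed form results of [3] do not extend to feed-forward networks, even for generic parameters and even if countably many regimes are allowed. For a different choice of preferences in the same network, we also show that the class 3 profile is piecewise linear for a countable dense set of population sizes in an interval, and for no others there.

In our instances the entrance and the third counter are fast compared with the other queues. We do not claim that five queues and four classes are the fewest possible.

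**Related literature:** Strategic timing of arrivals goes back to Vickrey [17] and to Glazer and Hassin [8]; see [10] for a survey. The fluid concert queueing game is due to Jain, Juneja and Shimkin [12], and Honnappa and Jain [11] extended it to networks. The closest work to ours is [3], whose model and notation we use. Departure time choice at bottlenecks in series is studied in [1, 13].

Complicated equilibria are known for Nash flows over time, where users choose routes and the inflow is given. There the number of linear phases can be exponential [5]. It can also be infinite, by work of Mocq, Olver and Yang [14] as reported in [4]. With tolls, an "echo" construction gives an equilibrium that never reaches a steady state [9]. Those results concern long sequences of linear phases. In our example one class has no linear phase anywhere in its support, and this persists under every small change of the parameters.

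Our density proof uses a theorem of Akiyama and Komornik [2], which sharpens one of Erdős and Komornik [6]. The step from their theorem to dense orbits follows the idea behind the universal expansions of [6]. Our series for the arrival rate resembles Parry's invariant density for β-expansions [15], and our argument for Pisot numbers is the classical one [7, 16].

**Outline of the paper:** Section 2 sets up the game. Section 3 describes the network and identifies its equilibrium. Section 4 studies the jumps of the arrival rate and the kinks of the cost, and Section 5 concludes. The main body gives the ideas, and the appendix has the complete proofs.

## 2 Preliminaries

### 2.1 Fluid Model

Subscripts refer to queues and superscripts to classes. Queue $k$ opens at time zero and serves first-come-first-served at rate $\mu_k$. Class $j$ has mass $\Lambda^{(j)}>0$ and a fixed route. The network is feed-forward, meaning that all routes visit queues in increasing order of index. The *arrival profile* $F^{(j)}(t)$ is the mass of class $j$ that has entered the network by time $t\in\mathbb R$. Its support is $\mathcal S(F^{(j)})$.

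Simultaneous arrivals are ordered uniformly at random. As in [3, Lemma 2.1], they do not occur in equilibrium. If a mass $m$ of one class arrives at time $t$, a user of that class who comes just before $t$ stays ahead of all of it. She gains at least $m/(2\mu)$ in expected departure time, where $\mu$ is the rate of her last queue. We therefore consider only continuous profiles.

### 2.2 Waiting and Departure Times

Let $A_k(t)$ be the mass that has reached queue $k$ by time $t$. A user who reaches it at $t$ leaves it at
$$\tau_k(t)=\frac{A_k(t)}{\mu_k}+\sup_{0\le r\le t}\Big(r-\frac{A_k(r)}{\mu_k}\Big)^+, \tag{1}$$
where the supremum is zero for $t<0$. The function $\tau_k$ is continuous, non-decreasing and at least $t^+$. We call the queue *busy* at $t$ if $\tau_k(t)>t$. Two facts follow directly from (1).

**(Q1)** For $t<t'$, we have $\tau_k(t')-\tau_k(t)\ge (A_k(t')-A_k(t))/\mu_k$, with equality if the queue is busy on $(t,t')$.

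**(Q2)** If $A_k$ is $\mu_k$-Lipschitz, then $\tau_k(t)=\max\{A_k(t)/\mu_k,\,t\}$.

The mass of a class that has left queue $k$ by $\tau_k(t)$ equals the mass of that class that reached it by $t$. A class $j$ user who enters the network at $t$ leaves it at $\tau^{(j)}(t)$, the composition of the maps $\tau_k$ along her route.

### 2.3 Solution Concept

Class $j$ has a *preference* $\gamma^{(j)}\in(0,1)$. It puts weight $\gamma^{(j)}$ on waiting time and $1-\gamma^{(j)}$ on departure time, so arriving at $t$ costs
$$C^{(j)}(t)=\tau^{(j)}(t)-\gamma^{(j)}t .$$

**Definition 2.1.** A joint profile is an *Equilibrium Arrival Profile* (EAP) if, for each $j$, every point of $\mathcal S(F^{(j)})$ minimizes $C^{(j)}$ over $\mathbb R$.

Write $c^{(j)}\ge0$ for the minimum, and put $L^{(j)}(t)=c^{(j)}+\gamma^{(j)}t$. The definition says that
$$\tau^{(j)}\ge L^{(j)}\ \text{ everywhere, with equality on }\mathcal S(F^{(j)}). \tag{2}$$
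The supports are compact, since $C^{(j)}(t)\to\infty$ as $|t|\to\infty$.

**Lemma 2.1.** *In an EAP, let $G^{(j)}(z)$ be the mass of class $j$ that has left the network by time $z$. Then $F^{(j)}=G^{(j)}\circ L^{(j)}$. In particular, $F^{(j)}$ is $\gamma^{(j)}\mu$-Lipschitz, where $\mu$ is the rate of the last queue of class $j$.*

*Proof.* We have $F^{(j)}=G^{(j)}\circ\tau^{(j)}$, so the identity holds on the support by (2). Both sides are non-decreasing with values in $[0,\Lambda^{(j)}]$, and $F^{(j)}$ is constant on each component of the complement of the support. Hence the identity holds everywhere. ∎

Thus equilibrium arrival rates are bounded in every feed-forward network. We show next that they can nevertheless have a dense set of discontinuities.

## 3 Heterogeneous Transit System (HTS)

The *Heterogeneous Transit System* has queues $0,\dots,4$ and the following routes.

| Class | 1 | 2 | 3 | 4 |
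|---|---|---|---|---|
| Route | $0\to1\to4$ | $0\to2\to4$ | $0\to3\to4$ | $3$ |

An instance is given by five service rates, four masses and four preferences. Theorem 3.1 is our main result. Theorems 3.2, 4.1 and 4.2 are its detailed versions.

**Theorem 3.1.** *There is a non-empty open set $\mathcal P\subset\mathbb R^{13}$ of instances of HTS, all with four distinct preferences, such that:*

1. *Every instance in $\mathcal P$ has a unique EAP.*
2. *In this EAP, $\mathcal S(F^{(3)})$ is an interval, and the arrival rate of class 3 jumps at a dense subset of it.*
3. *Along every segment in $\mathcal P$ on which only $\Lambda^{(3)}$ varies, $c^{(3)}$ is strictly concave and is non-differentiable at a dense set of points.*

**The parameter region.** Throughout, the index $i$ ranges over $\{1,2\}$. Define
$$\nu=\mu_1+\mu_2,\qquad h=\frac{(1-\gamma^{(4)})\Lambda^{(4)}}{\mu_3},\qquad \bar X=\frac{\Lambda^{(3)}}{\mu_4},\qquad M=\frac{\Lambda^{(3)}}{\mu_4-\nu},$$
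$$\lambda_i=\frac{\gamma^{(i)}}{\gamma^{(3)}},\qquad \bar c_i=\frac{(1-\gamma^{(i)})\Lambda^{(i)}}{\mu_i},\qquad \bar d_i=\bar c_i-\lambda_i\bar X-h .$$
We impose three open conditions.

**(A1)** $\nu<\mu_4$ and $\gamma^{(1)}<\gamma^{(2)}<\gamma^{(3)}<\gamma^{(4)}\nu/\mu_4$.

**(A2)** $0<\bar d_1<(1-\lambda_1)\bar X$ and $0<-\bar d_2<(\lambda_2+\lambda_1\lambda_2-1)\bar d_1$.

**(A3)** $\gamma^{(1)}h>4M$.

They involve only the *core vector* $(\mu_1,\mu_2,\mu_4,\gamma^{(1)},\dots,\gamma^{(4)},\Lambda^{(1)},\Lambda^{(2)},\Lambda^{(3)},h)$. For example, they hold at
$$\begin{gathered}(\mu_1,\mu_2,\mu_4)=(1,1,3),\qquad (\gamma^{(1)},\dots,\gamma^{(4)})=(0.36,\,0.38,\,0.4,\,0.9),\\ (\Lambda^{(1)},\Lambda^{(2)},\Lambda^{(3)})=(6400,\,6600,\,300),\qquad h=4000.\end{gathered} \tag{3}$$
Here $\bar X=100$, $M=300$, $(\lambda_1,\lambda_2)=(0.9,0.95)$ and $(\bar d_1,\bar d_2)=(6,-3)$.

Fix a compact set $\mathcal K$ of core vectors that satisfy (A1)–(A3). An instance is *admissible* if its core vector lies in $\mathcal K$ and
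$$\mu_0>\mu^*,\qquad \mu_3>\mu_0/\gamma^{(4)},$$
where $\mu^*$ is a sufficiently large constant depending only on $\mathcal K$. We write $\varepsilon=1/\mu_0$ and $\kappa=\gamma^{(4)}\varepsilon$. Constants in $O(\cdot)$ depend only on $\mathcal K$. Bounds on the *slope* of a function refer to all its difference quotients.

**Intuition behind the construction:** Queues 1 and 2 work without pause while class 3 is in the network. Class 4 turns queue 3 into an affine change of time for class 3. As a result, three users of classes 1, 2 and 3 who leave the exit together entered the network at three different times.

Suppose the share of class 3 in the exit stream jumps up. Then the shares of classes 1 and 2 jump down, and by Lemma 2.1 their arrival rates jump down at two other times. At each of these times the entrance becomes less congested, so class 3, if it is arriving then, must speed up to keep its cost constant. Each jump therefore produces up to two more. Condition (A2) lets this continue forever and ensures that all the jumps have the same sign, so they cannot cancel.

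**Structural properties of EAP.** The next three lemmas hold for every EAP of an admissible instance. They are proved in Appendix A.1.

**Lemma 3.1 (Queues 0 and 3).** *There is $b\ge0$, with $b=O(\varepsilon)$, such that $\tau_0=\varepsilon A_0$ on $(-\infty,b]$ and $\tau_0(t)=t$ for $t\ge b$. Moreover,*
$$\tau_3(t)=\max\{0,L^{(4)}(t),t\}. \tag{4}$$
*Let $B(t)$ be the class 3 mass that has reached queue 3 by time $t$, and let $H=c^{(4)}/(1-\gamma^{(4)})$. Then class 4 arrives in $[-c^{(4)}/\gamma^{(4)},H]$, where*
$$F^{(4)}=\mu_3L^{(4)}-B, \tag{5}$$
*and $c^{(4)}=h+(1-\gamma^{(4)})B(H)/\mu_3=h+O(\varepsilon)$.*

Define
$$\theta_1=0,\qquad \theta_2=\frac{\varepsilon\mu_1\big(\bar c_1-\gamma^{(1)}\bar c_2/\gamma^{(2)}\big)}{1-\varepsilon\mu_1\gamma^{(1)}},\qquad t_i=\theta_i-\frac{\bar c_i}{\gamma^{(i)}},\qquad T_i=\theta_i+\frac{\Lambda^{(i)}}{\mu_i}. \tag{6}$$

**Lemma 3.2 (Classes 1 and 2).** *Class 3 does not arrive after $b$. Queue $i$ serves at full rate on $[\theta_i,T_i]$ and serves nothing at other times. Also*
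$$c^{(i)}=\bar c_i+(1-\gamma^{(i)})\theta_i,\qquad c^{(4)}=h+(1-\gamma^{(4)})\Lambda^{(3)}/\mu_3 . \tag{7}$$
*The map $\tau_4$ is a bijection of $[0,\infty)$. Put $W(z)=z-\tau_4^{-1}(z)$ for $z\ge0$, and $W(z)=0$ for $z<0$. Then class $i$ arrives in $[t_i,T_i]$, where*
$$F^{(i)}(t)=\mu_i\big(L^{(i)}(t)-\theta_i-W(L^{(i)}(t))\big). \tag{8}$$

So $W(z)$ is the wait at the exit of a user who leaves at time $z$. From now on we write $c=c^{(3)}$.

**Lemma 3.3 (Class 3).** *We have $\mathcal S(F^{(3)})=[a,b]$ for some $a$ with $t_1<t_2<a<b$. Put $s=L^{(3)}(a)$. Then $W=0$ on $(-\infty,s]$, and for $t\in[a,b]$ and $z=L^{(3)}(t)$,*
$$z-W(z)=c^{(4)}+\kappa A_0(t), \tag{9}$$
$$F^{(3)}(t)=(\mu_4-\nu)(z-s)+\nu W(z). \tag{10}$$

**Specification of the EAP.** Substituting (8) and (10) into (9) gives a functional equation for $W$. We extend it to the whole line, with an unknown function $U$:
$$\begin{aligned}(1+\kappa\nu)\,U(z)&=\Big[z-c^{(4)}-\kappa(\mu_4-\nu)(z-s)-\kappa R\Big(\frac{z-c}{\gamma^{(3)}}\Big)\Big]^+,\\ R(t)&=\sum_{i=1}^2\mu_i\big(L^{(i)}(t)-\theta_i-U(L^{(i)}(t))\big).\end{aligned} \tag{11}$$
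Here $c^{(1)}$ and $c^{(2)}$ are given by (7), and $U$ and $R$ also depend on $(c,s,c^{(4)})$. With $a=(s-c)/\gamma^{(3)}$, the boundary conditions are
$$s=c^{(4)}+\kappa R(a),\qquad b=\varepsilon\big(\Lambda^{(3)}+R(b)\big), \tag{12}$$
$$\mu_4c=\Lambda^{(3)}+\nu c^{(4)}+(\mu_4-\nu)s+(\nu\gamma^{(4)}-\mu_4\gamma^{(3)})\,b . \tag{13}$$
To describe the solution, put
$$X=\gamma^{(3)}(b-a),\qquad d_i=L^{(i)}(a)-s,\qquad \psi_i(x)=d_i+\lambda_ix,\qquad \varphi_i(x)=\frac{x-d_i}{\lambda_i},$$
$$g_i=\frac{\kappa\mu_i}{1+\kappa\nu},\qquad p_i=g_i\lambda_i,\qquad \alpha=1-\frac{\kappa\mu_4}{1+\kappa\nu}-p_1-p_2 .$$
For finite words $\omega$ over $\{1,2\}$, define points $\xi_\omega$ and weights $p_\omega$ by
$$\xi_\emptyset=0,\qquad \xi_{i\omega}=\varphi_i(\xi_\omega)^+,\qquad p_\emptyset=1,\qquad p_{i\omega}=p_i\,p_\omega .$$

**Lemma 3.4.** *For an admissible instance:*

1. *Equation (11) has a unique solution $U(z;c,s,c^{(4)})$ of at most linear growth on $\mathbb R^4$. It is jointly convex, $O(1)$-Lipschitz and non-decreasing in $z$.*
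2. *With $c^{(4)}$ as in (7), the system (12)–(13) has a unique solution $(s,b,c)$. This solution satisfies (A2) with $X,d_i$ in place of $\bar X,\bar d_i$. As functions of $\Lambda^{(3)}$, both $s$ and $b$ have slope $O(\varepsilon)$, $X$ has slope $O(1)$, and $d_i$ has slope $-\lambda_i/\mu_4+O(\varepsilon)$.*
3. *At this solution, $w(x):=U(s+x)$ vanishes for $x\le0$, and its right derivative is*
$$w'(x)=\alpha\sum_\omega p_\omega\,\mathbf 1\{x\ge\xi_\omega\}. \tag{14}$$
*For $x\ge0$ we have $0<\alpha\le w'(x)<1$.*

**Theorem 3.2.** *Every admissible instance has a unique EAP. It is given by (5)–(8) and (10), where $(s,b,c)$ solves (12)–(13) and*
$$W(z)=\begin{cases}U(z), & z\le s+X,\\ \big[U(s+X)-(\mu_4/\nu-1)(z-s-X)\big]^+, & z\ge s+X.\end{cases} \tag{15}$$
*In particular, class 3 arrives over $[a,b]$, and for $t\in[a,b)$ the right derivative of its profile is*
$$(F^{(3)})'(t)=\gamma^{(3)}\Big(\mu_4-\nu+\nu\alpha\sum_\omega p_\omega\,\mathbf 1\big\{\gamma^{(3)}(t-a)\ge\xi_\omega\big\}\Big). \tag{16}$$

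***Key steps in the proof of Theorem 3.2 (details in Appendix A.2):*** The maps $\psi_i$ send $(-\infty,X]$ into itself. A contraction argument on this half-line identifies $W$ with $U$, which leaves a single candidate. We then pass this candidate through the five queues and verify (2) for each class.

## 4 Jumps and Regimes of HTS

### 4.1 Jumps of the Arrival Rate

By (16), the arrival rate of class 3 increases only by jumps. Inside $(a,b)$, it jumps exactly at the times $a+\xi/\gamma^{(3)}$ with $\xi\in\Xi\cap(0,X)$, where
$$\Xi=\{\xi_\omega\}$$
is the smallest set that contains $0$ and is closed under both maps $x\mapsto\varphi_i(x)^+$.

**Theorem 4.1.** *Suppose an admissible instance satisfies $(\gamma^{(3)})^2\le2^{1/3}\gamma^{(1)}\gamma^{(2)}$. Then $\Xi$ is dense in $[0,\infty)$. Hence the arrival rate of class 3 jumps at a dense subset of $[a,b]$, and $F^{(3)}$ is strictly convex on $[a,b]$.*

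***Proof sketch (details in Appendix B.1):*** The maps $\varphi_1\circ\varphi_2$ and $\varphi_2\circ\varphi_1$ have the same slope $q=1/(\lambda_1\lambda_2)$. In a suitable coordinate they become $r\mapsto qr$ and $r\mapsto qr-1$. Their orbits are described by sums of distinct powers of $q$, and the gaps between such sums tend to zero by [2].

**Remark 1.** By (8), the rates of classes 1 and 2 also have dense jumps, among the users who leave together with class 3. A word of length $n$ has weight $O(\varepsilon)^n$, so truncating (16) approximates the rate well. Our results concern the exact structure of the equilibrium, and not the difficulty of approximating it.

### 4.2 Dependence on the Population Size

An *admissible interval* is an open interval of values of $\Lambda^{(3)}$ over which the instance stays admissible while the other twelve parameters are fixed.

**Theorem 4.2.** *On every admissible interval, $c^{(3)}$ is strictly concave and is non-differentiable at a dense set of points.*

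***Proof sketch (details in Appendix B.2):*** Concavity comes from the joint convexity of $U$. Because the maps $\varphi_i$ expand, jumps belonging to long words move very fast as $\Lambda^{(3)}$ changes. In any interval of population sizes, one of them therefore crosses the end of the support of class 3. Such a crossing creates a kink in the cost, and convexity prevents other terms from cancelling it.

By (7), the other three costs are affine in $\Lambda^{(3)}$. So the social cost $\sum_j\Lambda^{(j)}c^{(j)}$ has the same dense set of kinks.

***Proof of Theorem 3.1:*** At the point (3), $1/(\lambda_1\lambda_2)<1.17<2^{1/3}$. Let $\mathcal K$ be a compact neighbourhood of (3) on which this inequality and (A1)–(A3) hold. Let $\mathcal P$ be the set of admissible instances whose core vector is interior to $\mathcal K$. This set is open and non-empty, and Theorems 3.2, 4.1 and 4.2 apply to it. ∎

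**Corollary 4.1 (No regimes).** *Let $\mathcal P'\subseteq\mathcal P$ be open and non-empty. There is no countable family of rational functions of the parameters such that, at each point of $\mathcal P'$, one of them equals $c^{(3)}$.*

*Proof.* Suppose $\{P_k/Q_k\}$ is such a family. Take a closed segment in $\mathcal P'$ along which only $\Lambda^{(3)}$ varies, and discard those $k$ for which $Q_k$ vanishes identically on it. The remaining closed sets $\{Q_kc^{(3)}=P_k\}$ cover the segment. By Baire's theorem, one of them contains an interval. Then $c^{(3)}$ is smooth on a subinterval, which contradicts Theorem 4.2. ∎

Some restriction on the preferences is needed in Theorem 4.1. Without it, piecewise linearity can be an arithmetic property of the population size.

**Theorem 4.3.** *Let $\beta=1.3247\ldots$ be the real root of $\beta^3=\beta+1$. For a suitable $\mathcal K$, there are admissible intervals with $\lambda_1=\beta^{-2}$ and $\lambda_2=\beta^{-1}$. On any such interval, $F^{(3)}$ is piecewise linear with finitely many pieces if and only if $d_2/d_1\in\mathbb Q(\beta)$. This holds for a countable dense set of values of $\Lambda^{(3)}$.*

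The proof is in Appendix B.3.

## 5 Conclusion

In the two queue systems of [3], heterogeneous routes multiply the number of regimes. In HTS, they leave an open set of parameters with no regime at all. On that set the equilibrium remains unique and its arrival rates remain bounded, but piecewise linearity in time and piecewise smoothness in the parameters both fail. The mechanism is that routes separate and meet again after different delays, so that one change of rate forces two others. We do not know the smallest network in which dense jumps occur on an open set of parameters, or whether two classes suffice.

## Appendix

Put $Z=h+2M$. By (A1) and (A2), $|\bar d_i|<\bar X<M$. Using $\bar c_i=h+\bar d_i+\lambda_i\bar X$ and (A3), we get
$$\bar c_i-(1-\gamma^{(i)})Z>\gamma^{(1)}h-\bar X-2M>\bar X. \tag{17}$$
Since $\bar c_i/\gamma^{(i)}=(h+\bar d_i)/\gamma^{(i)}+\bar X/\gamma^{(3)}$, we also have
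$$\frac{\bar c_1}{\gamma^{(1)}}>\frac{\bar c_2}{\gamma^{(2)}}>\frac{\bar X}{\gamma^{(3)}},\qquad 0<\bar c_1-\frac{\gamma^{(1)}\bar c_2}{\gamma^{(2)}}<h+2\bar X-\gamma^{(1)}h<h . \tag{18}$$
Under any profile, classes 1 and 2 reach queue 4 only after time zero, at a total rate of at most $\nu<\mu_4$. So (1) gives
$$t\le\tau_4(t)\le t+\bar X\qquad(t\ge0), \tag{19}$$
and $\tau_4(t)=t$ from time zero until class 3 first reaches queue 4.

## A Proofs of the results in Section 3

### A.1 Structural properties of EAP

***Proof of Lemma 3.1:*** By Lemma 2.1, $A_0$ is $3\mu_4$-Lipschitz. So (Q2) gives $\tau_0(t)=\max\{\varepsilon A_0(t),t\}$, and we take $b$ to be the unique fixed point of $\varepsilon A_0$.

Let $m$ denote the right side of (4). By (2), $\tau_3\ge m$, and both functions vanish far in the past. Suppose $\tau_3(t)>m(t)$, and let $t'<t$ be the last time at which they agree. On $(t',t]$, queue 3 is busy and class 4 does not arrive. Class 3 reaches queue 3 only after time zero, at rate at most $\mu_0<\mu_3\gamma^{(4)}$. Thus
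$$\tau_3(t)-\tau_3(t')\le\gamma^{(4)}\big(t^+-(t')^+\big)\le m(t)-m(t'),$$
which is a contradiction. This proves (4).

Class 4 can arrive only where $L^{(4)}=m$, that is, in $[-c^{(4)}/\gamma^{(4)},H]$. Queue 3 is busy on $(-\infty,H)$, so $\mu_3\tau_3=F^{(4)}+B$ up to time $H$. This gives (5), and at $t=H$ it gives the formula for $c^{(4)}$. ∎

The next two lemmas do not assume equilibrium. We use them for both uniqueness and existence. In both, $0\le b=O(\varepsilon)$, and $\tau_0$ has slope $O(\varepsilon)$ on $(-\infty,b]$ and is the identity on $[b,\infty)$.

**Lemma A.1.** *Let $\rho$ satisfy $\rho(\theta)=\theta$ on $[0,b]$ and $\rho(\theta)\le\theta+\bar X$ on $[0,\infty)$. Let $L(t)=c'+\gamma^{(i)}t$ with $c'\ge\bar c_i$. Then $L$ and $\tau_0$ meet at exactly one point $t^*<b$. We have $L<\rho\circ\tau_0$ on $(-\infty,t^*)$ and $L>\rho\circ\tau_0$ on $(t^*,Z]$.*

*Suppose also that $\rho(\theta)=\theta$ for $\theta\ge Z$, and put $T^*=c'/(1-\gamma^{(i)})>Z$. Then $L>\rho\circ\tau_0$ on $(t^*,T^*)$ and $L<\rho\circ\tau_0$ on $(T^*,\infty)$.*

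*Proof.* For $t\in[b,Z]$, (17) gives $L(t)-\rho(t)\ge\bar c_i-(1-\gamma^{(i)})Z-\bar X>0$. On $(-\infty,b]$, the function $L-\rho\circ\tau_0=L-\tau_0$ has slope $\gamma^{(i)}-O(\varepsilon)>0$. Under the extra hypothesis, $L(t)-\rho(\tau_0(t))=c'-(1-\gamma^{(i)})t$ for $t\ge Z$. ∎

**Lemma A.2.** *Consider a profile in which (4) holds with $c^{(4)}=h+O(\varepsilon)$, and queues 1 and 2 serve at full rate on $[c^{(4)},Z]$. Then $C^{(3)}(b)\le c^{(4)}+\bar X+O(\varepsilon)$, and $C^{(3)}(t)>C^{(3)}(b)$ for all $t>b$.*

*Proof.* For $t\ge b$ we have $\tau^{(3)}(t)=\tau_4(\tau_3(t))$. The first claim follows from (4) and (19).

As long as $\tau_3(t)\le Z$, (4) and (Q1) show that $\tau^{(3)}$ has slope at least $\gamma^{(4)}\nu/\mu_4>\gamma^{(3)}$. So $C^{(3)}$ increases strictly there.

Now suppose $\tau_3(t)\ge Z$. From $\tau_3\ge L^{(4)}$ and (A1) we get $\gamma^{(3)}t\le(\nu/\mu_4)(\tau_3(t)-c^{(4)})$. Hence
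$$C^{(3)}(t)\ge\tau_3(t)-\gamma^{(3)}t\ge c^{(4)}+\Big(1-\frac{\nu}{\mu_4}\Big)(Z-c^{(4)})=c^{(4)}+2\bar X+O(\varepsilon),$$
which exceeds $C^{(3)}(b)$. ∎

***Proof of Lemma 3.2:***

**Queues 1 and 2 work until $Z$.** The last class $i$ user leaves no earlier than $\Lambda^{(i)}/\mu_i$, and $C^{(i)}\ge(1-\gamma^{(i)})\tau^{(i)}$. So $c^{(i)}\ge\bar c_i$. Class 3 cannot reach queue 4 before $\tau_3(0)=c^{(4)}$, so $\tau_4$ is the identity on $[0,c^{(4)}]$.

Apply Lemma A.1 with $\rho=\tau_4$ and $L=L^{(i)}$. Call the meeting point $t_i^*$, and put $\theta_i^*=\tau_0(t_i^*)\in[0,b]$. Note that $\tau^{(i)}\ge\tau_4\circ\tau_0$, with equality at $t$ unless queue $i$ is busy at $\tau_0(t)$. By (2), class $i$ does not arrive before $t_i^*$, and queue $i$ is busy on $(\theta_i^*,Z]$.

**Identifying the costs.** Lemma A.2 now shows that class 3 does not arrive after $b$. So $B(H)=\Lambda^{(3)}$, which gives $c^{(4)}$ in (7). All of class 3 has reached queue 4 by $L^{(4)}(b)$. That queue is therefore empty from time $L^{(4)}(b)+M<Z$ onwards.

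By the second part of Lemma A.1, queue $i$ is busy until $T_i^*=c^{(i)}/(1-\gamma^{(i)})$, and class $i$ does not arrive later. By Lemma 2.1, all of class $i$ has left by $L^{(i)}(T_i^*)=T_i^*$. Hence $\mu_i(T_i^*-\theta_i^*)=\Lambda^{(i)}$. Together with $L^{(i)}(t_i^*)=\theta_i^*$, this gives
$$c^{(i)}=\bar c_i+(1-\gamma^{(i)})\theta_i^*,\qquad t_i^*=\theta_i^*-\bar c_i/\gamma^{(i)} .$$

**Identifying the starting times.** We have $C^{(3)}(t)\ge c^{(4)}-\gamma^{(3)}t$ for all $t$. By Lemma A.2, class 3 therefore starts no earlier than $-\bar X/\gamma^{(3)}-O(\varepsilon)$. By (18), $t_1^*<t_2^*$, and both precede the start of class 3.

It follows that $\theta_1^*=0$ and $\theta_2^*=\varepsilon F^{(1)}(t_2^*)$. Also $0<L^{(1)}(t_2^*)<c^{(4)}$ by (18), so Lemma 2.1 gives $F^{(1)}(t_2^*)=\mu_1L^{(1)}(t_2^*)$. The resulting linear equation gives $\theta_2^*=\theta_2$. Thus the starred quantities are those in (6).

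**The profiles.** The map $\tau_4$ is the identity on $[0,c^{(4)}]\cup[Z,\infty)$ and has slope at least $\nu/\mu_4$ in between. So it is a bijection of $[0,\infty)$. For $z\in[\theta_i,T_i]$ we have $G^{(i)}(z)=\mu_i(\tau_4^{-1}(z)-\theta_i)$, and Lemma 2.1 gives (8). ∎

***Proof of Lemma 3.3:*** Let $a=\min\mathcal S(F^{(3)})$. The previous proof shows that $t_1<t_2<a<b$. A class 3 user who arrives at $t\le b$ reaches queue 4 at
$$y(t)=L^{(4)}(\tau_0(t))=c^{(4)}+\kappa A_0(t),$$
and $y$ has slope $O(\varepsilon)$. Queue 4 is empty until $y(a)$. So $y(a)=L^{(3)}(a)=s$, and $W=0$ on $(-\infty,s]$.

For $t\in(a,b]$ we have $\tau_4(y(t))\ge L^{(3)}(t)>y(t)$. Thus queue 4 is busy on $(s,y(b)]$, and (Q1) gives
$$\mu_4\big(\tau^{(3)}(t)-s\big)=F^{(3)}(t)+\nu\big(y(t)-s\big),\qquad t\in[a,b]. \tag{20}$$
Suppose some $t\in(a,b]$ is outside the support, and let $t'$ be the last point of the support before it. By (20), $\tau^{(3)}$ has slope $O(\varepsilon)<\gamma^{(3)}$ on $[t',t]$. Then $\tau^{(3)}(t)<L^{(3)}(t)$, contrary to (2).

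So the support is $[a,b]$, and $\tau_4(y(t))=L^{(3)}(t)$ on it. This is (9), and (20) becomes (10). ∎

### A.2 Proof of Theorem 3.2

We first record an estimate. If $s=h+O(\varepsilon)$, $b=O(\varepsilon)$ and (13) holds, then $c=h+\bar X+O(\varepsilon)$. Since $X=c+\gamma^{(3)}b-s$ and $d_i=c^{(i)}+\lambda_i(s-c)-s$, it follows that
$$a=-\bar X/\gamma^{(3)}+O(\varepsilon),\qquad X=\bar X+O(\varepsilon),\qquad d_i=\bar d_i+O(\varepsilon). \tag{21}$$
Then (A2) holds for $X$ and $d_i$. In particular, $\psi_i(X)<X$ for both $i$.

***Proof of Lemma 3.4:*** **(1)** With $\zeta=(z,c,s,c^{(4)})$, equation (11) has the form
$$U(\zeta)=\big[\ell(\zeta)+g_1U(\Psi_1\zeta)+g_2U(\Psi_2\zeta)\big]^+ . \tag{22}$$
Here $\ell$ is affine, with coefficient $\alpha=1-O(\varepsilon)$ on $z$. The affine map $\Psi_i$ replaces $z$ by
$$L^{(i)}\big((z-c)/\gamma^{(3)}\big)=s+\psi_i(z-s)$$
and fixes the other coordinates.

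All coefficients of $\ell$ and $\Psi_i$ are $O(1)$, and $g_i=O(\varepsilon)$. So the right side of (22) is a contraction for the norm $\sup|U(\zeta)|/(1+|\zeta|)$, and its fixed point has norm $O(1)$. The right side also preserves convexity and monotonicity in $z$, and it turns a Lipschitz constant $K$ into $O(1)+O(\varepsilon)K$. Iterating from zero proves the claims.

**(2)** Eliminate $c$ using (13). The right sides of (12) then define an $O(\varepsilon)$-Lipschitz map of $(s,b)\in\mathbb R^2$, which moves the point $(c^{(4)},0)$ by $O(\varepsilon)$. So the map has a unique fixed point, and (21) applies to it.

The quantities $c^{(i)}$ and $\theta_i$ do not depend on $\Lambda^{(3)}$, while $c^{(4)}$ has slope $O(\varepsilon)$ in it. Hence the map, and with it the fixed point, is $O(\varepsilon)$-Lipschitz in $\Lambda^{(3)}$. By (13), $c$ has slope $1/\mu_4+O(\varepsilon)$. The slopes of $X$ and $d_i$ follow.

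**(3)** The bracket in (22) is strictly increasing in $z$. By the first equation of (12), it vanishes at $z=s$. So $w=0$ on $(-\infty,0]$, and taking right derivatives gives
$$w'(x)=\mathbf 1\{x\ge0\}\big(\alpha+p_1w'(\psi_1(x))+p_2w'(\psi_2(x))\big).$$
Since $p_1+p_2<1$, this equation has only one bounded solution. The series (14) is a solution, because
$$\mathbf 1\{x\ge0\}\,\mathbf 1\{\psi_i(x)\ge\xi_\omega\}=\mathbf 1\{x\ge\xi_{i\omega}\}.$$
For $x\ge0$ it lies between $\alpha$ and $\alpha/(1-p_1-p_2)<1$. ∎

**Identifying the unique candidate.** Consider any EAP. At $t=a$, (9) gives $s=c^{(4)}+\kappa A_0(a)=h+O(\varepsilon)$. At $t=b$ we have $\kappa A_0(b)=\gamma^{(4)}b$ and $F^{(3)}(b)=\Lambda^{(3)}$, so (9) and (10) give (13). Hence (21) holds, and the maps $z\mapsto s+\psi_i(z-s)$ send $I=(-\infty,s+X]$ into itself.

By (9), $W$ is non-decreasing on $I$. Evaluate the bracket in (22) with $W$ in place of $U$. By (8)–(10), it equals $W$ on $[s,s+X]$. It is increasing on $I$ and vanishes at $s$, so it is negative to the left of $s$. Thus $W$ satisfies (22) on $I$. Both $W$ and $U$ are bounded on $I$, and $g_1+g_2<1$, so $W=U$ on $I$.

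It follows that $F^{(1)}+F^{(2)}=R$ on $[a,b]$, and so (12) holds. By Lemma 3.4, $(s,b,c)$ is determined. After the last class 3 user has reached queue 4, that queue receives rate $\nu$ until it empties, which gives the second line of (15). Now (8) and (10) determine $F^{(1)},F^{(2)},F^{(3)}$. These determine $B$, and (5) determines $F^{(4)}$.

**Proving that the candidate is an EAP.** Let $(s,b,c)$ solve (12)–(13), define $W$ by (15), and put $\sigma(z)=z-W(z)$. By Lemma 3.4, $\sigma$ is strictly increasing with slope at most $\mu_4/\nu$. We check the masses and then follow the users through the queues.

*Masses.* Define $F^{(3)}$ on $[a,b]$ by (10). It starts at zero and increases. Put $y=\sigma\circ L^{(3)}$ on $[a,b]$. Equations (10) and (11) say that
$$y=c^{(4)}+\kappa(R+F^{(3)}),\qquad F^{(3)}+\nu(y-s)=\mu_4(L^{(3)}-s). \tag{23}$$
Eliminating $y$ at $t=b$ gives
$$(1+\kappa\nu)F^{(3)}(b)=\mu_4X-\nu\big(c^{(4)}+\kappa R(b)-s\big).$$
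By (12) and (13), the right side equals $(1+\kappa\nu)\Lambda^{(3)}$. So $F^{(3)}(b)=\Lambda^{(3)}$.

Since $U(s+X)\le X$, (10) now gives $\max W=U(s+X)\le\bar X$. So $W$ vanishes from $s+X+\bar X\nu/(\mu_4-\nu)=h+M+O(\varepsilon)<Z$ onwards. Hence (8) defines a profile that increases from $0$ to $\Lambda^{(i)}$ on $[t_i,T_i]$. By (18) and (21), $t_1<t_2<a$. Also $F^{(1)}+F^{(2)}=R$ on $[a,b]$.

*Queue 0.* The function $A_0$ is $O(1)$-Lipschitz, and $\varepsilon A_0(b)=b$ by (12). By (Q2), $\tau_0$ has the form stated in Lemma 3.1. From (6) and (18) we get $\tau_0(t_i)=\theta_i=L^{(i)}(t_i)$.

*Queue 3.* Since $B$ is $\mu_0$-Lipschitz, (5) defines a profile that increases from $0$ to $\Lambda^{(4)}$. By (Q2), equation (4) holds. So class 4 satisfies (2). By (23), a class 3 user who arrives at $t\in[a,b]$ reaches queue 4 at $y(t)$.

*Queues 1 and 2.* Apply Lemma A.1 with $\rho=\sigma^{-1}$ and $L=L^{(i)}$. Its points $t^*$ and $T^*$ are $t_i$ and $T_i$. It gives
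$$\theta_i+F^{(i)}(t)/\mu_i=\sigma(L^{(i)}(t))\ge\tau_0(t),\qquad t\in[t_i,T_i].$$
So by each time $\theta\in[\theta_i,T_i]$, queue $i$ has received at least $\mu_i(\theta-\theta_i)$. It therefore serves at full rate on $[\theta_i,T_i]$, and $\tau_i\circ\tau_0=\sigma\circ L^{(i)}$ on $[t_i,T_i]$.

*Queue 4.* This queue is empty until $s$. By (23), its input during $[s,y(t)]$ is $\mu_4(L^{(3)}(t)-s)$, which is at least $\mu_4(y(t)-s)$. So $\tau_4(y(t))=L^{(3)}(t)$ on $[a,b]$. Afterwards the queue drains at rate $\mu_4-\nu$ and then stays empty. Hence $\tau_4=\sigma^{-1}$ on $[0,\infty)$.

*Costs.* We have shown that $\tau^{(i)}=L^{(i)}$ on $[t_i,T_i]$. Elsewhere, $\tau^{(i)}\ge\tau_4\circ\tau_0>L^{(i)}$ by Lemma A.1. We have also shown that $\tau^{(3)}=L^{(3)}$ on $[a,b]$. For $t<a$,
$$\tau^{(3)}(t)\ge c^{(4)}+\kappa A_0(t)\ge s-O(\varepsilon)(a-t)\ge L^{(3)}(t).$$
Lemma A.2 covers $t>b$. So all four classes satisfy (2).

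Finally, (16) follows from (10) and (14). ∎

## B Proofs of the results in Section 4

Let
$$u=\frac{d_2+\lambda_2d_1}{1-\lambda_1\lambda_2},\qquad v=\psi_1(u)=\varphi_2(u),\qquad z_1=\frac{d_1}{1-\lambda_1}.$$
These are the fixed points of $\varphi_1\circ\varphi_2$, $\varphi_2\circ\varphi_1$ and $\varphi_1$ respectively. Condition (A2), for $X$ and $d_i$, gives $u>d_1>0$ and $z_1<X$. Since $d_2<0$, we have $\varphi_2(x)>x$ for $x\ge0$. So $\psi_1(u)=v>u$, which forces $u<v<z_1$. In summary,
$$0<d_1<u<v<z_1<X. \tag{24}$$

Define the *greedy orbit* by $x_0=0$ and $x_n=\varphi_{j_n}(x_{n-1})$, where $j_n=1$ if $x_{n-1}>d_1$ and $j_n=2$ otherwise. The map $\varphi_1$ sends $(d_1,z_1]$ onto $(0,z_1]$, and $\varphi_2$ sends $[0,d_1]$ into $(0,v)$. Therefore
$$x_n\in\Xi\cap(0,z_1]\quad\text{and}\quad x_n=-(m_{n,1}d_1+m_{n,2}d_2)\qquad(n\ge1). \tag{25}$$
The coefficients $m_{n,i}\ge0$ depend only on $\lambda_1,\lambda_2$ and the letters $j_1,\dots,j_n$. Each is non-decreasing in $n$, and their sum grows by at least one at every step.

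### B.1 Proof of Theorem 4.1

We use the following published result.

**Theorem B.1** (Akiyama and Komornik [2, Theorem 1.4(i)]). *Let $1<q\le2^{1/3}$. Arrange the finite sums $\sum_{k\ge0}e_kq^k$, with $e_k\in\{0,1\}$, in increasing order. Then the differences between consecutive terms tend to zero.*

In [2], $q$ is assumed not to be a Pisot number. This is automatic here, because the smallest Pisot number is $1.3247\ldots>2^{1/3}$.

Put $q=1/(\lambda_1\lambda_2)\in(1,2^{1/3}]$ and $\delta=(q-1)(v-u)$. In the coordinate $r=(x-u)/\delta$, the maps $\varphi_1\circ\varphi_2$ and $\varphi_2\circ\varphi_1$ become
$$r\mapsto qr\qquad\text{and}\qquad r\mapsto qr-1, \tag{26}$$
and $v$ becomes $1/(q-1)$. Since $u>d_1$, applying either composition to a point $x\ge u$ produces only positive values. So each map in (26) sends points of $\Xi$ with $r\ge0$ to points of $\Xi$.

**A starting point.** The iterates of $0$ under $\varphi_2$ increase to infinity, so one of them lies in $[u,\varphi_2(u))=[u,v)$. If it equals $u$, then $\Xi$ also contains $\varphi_2(u-\delta)=v-\delta/\lambda_2$. This point lies in $(u,v)$, because $(q-1)/\lambda_2<q(q-1)<1$.

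In either case $\Xi$ has a point with $0<r<1/(q-1)$. Applying $r\mapsto qr-1$ for as long as $r>1$, we reach a point of $\Xi$ with coordinate $r_0\in(0,1]$.

**Density above $u$.** Let $J\subset(0,\infty)$ be a bounded open interval of values of $r$. By Theorem B.1, for large $n$ the interval $q^nr_0-J$ contains a sum $S=\sum_ke_kq^k$. Since $S<q^n$, only the digits $e_0,\dots,e_{n-1}$ can be non-zero.

Starting from $r_0$, apply $r\mapsto qr-e_k$ for $k=n-1,\dots,0$. The result is $q^nr_0-S\in J$. No intermediate value is negative, because both maps in (26) preserve negativity. So the final point belongs to $\Xi$, and $\Xi$ is dense in $[u,\infty)$.

**Density everywhere.** Now let $J\subset(0,\infty)$ be a bounded open interval of values of $x$. Its images $\psi_1^k(J)$ stay in $(0,\infty)$ and converge to $z_1>u$. So one of them meets $\Xi$. Applying $\varphi_1$ to that point $k$ times gives a point of $\Xi\cap J$.

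The claims about $F^{(3)}$ follow from (16), since all the weights $p_\omega$ are positive. ∎

### B.2 Proof of Theorem 4.2

Write $\Lambda=\Lambda^{(3)}$, and for $\eta>0$ put $\Delta f=f(\Lambda+\eta)+f(\Lambda-\eta)-2f(\Lambda)$. Let $N=|\Delta s|+|\Delta b|$. Since $\Delta c^{(4)}=0$, (13) gives
$$\mu_4\,\Delta c=(\mu_4-\nu)\,\Delta s+(\nu\gamma^{(4)}-\mu_4\gamma^{(3)})\,\Delta b . \tag{27}$$
Both coefficients on the right are positive, by (A1).

**Concavity.** By Lemma 3.4, $R$ is jointly concave and $O(1)$-Lipschitz in $(t,c,s,c^{(4)})$. For $t\in\{a,b\}$, let $\zeta_\pm$ be the values of this argument at $\Lambda\pm\eta$, and put
$$D_t=2R\big(\tfrac12(\zeta_++\zeta_-)\big)-R(\zeta_+)-R(\zeta_-)\ge0 .$$
The midpoint is within $O(N)$ of the value of the argument at $\Lambda$. So (12) gives
$$\Delta s=-\kappa D_a+O(\varepsilon N),\qquad \Delta b=-\varepsilon D_b+O(\varepsilon N).$$
Put $D=\kappa D_a+\varepsilon D_b$. Then $N\le D+O(\varepsilon N)$, so $N\le2D$. Substituting into (27), we find a constant $k_0>0$, depending only on $\mathcal K$, such that
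$$\Delta c\le-2k_0D\le-k_0N\le0 . \tag{28}$$
As $c$ is continuous, it is concave.

**A jump crosses the end of the support.** Take $\Lambda'<\Lambda''$ in the admissible interval. Let $j_1,j_2,\dots$ be the letters of the greedy orbit at $\Lambda'$. Keep these letters fixed, and define $x_n(\Lambda)$ by the linear formula in (25).

By Lemma 3.4, each $d_i$ has slope at most $-k_1$ for some $k_1>0$. So $x_n$ has slope at least $k_1n$. In particular, $x_n(\Lambda)>0$ for all $n\ge1$ and $\Lambda\ge\Lambda'$.

Also $0<x_n(\Lambda')<X(\Lambda')$, and $X$ has bounded slope. We can therefore fix $n$ so large that $x_n-X$ has slope at least one and vanishes at some $\Lambda^*\in(\Lambda',\Lambda'')$.

Put $X_n=X$ and $X_{k-1}=\psi_{j_k}(X_k)$ for $k=n,\dots,1$. At $\Lambda^*$ we have $X_k=x_k>0$ for $k\ge1$. For every $\Lambda$,
$$X_0=\lambda\,(X-x_n),\qquad\text{where }\lambda=\lambda_{j_1}\cdots\lambda_{j_n}.$$
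So $w(X_0)$ vanishes at $\Lambda^*$ and at $\Lambda^*+\eta$, and it is at least $\alpha\lambda\eta$ at $\Lambda^*-\eta$. Here both $w$ and its argument depend on $\Lambda$. Thus, at $\Lambda^*$,
$$\Delta[w(X_0)]\ge\alpha\lambda\eta . \tag{29}$$

**The crossing is a kink.** Suppose $c$ is differentiable at $\Lambda^*$, and let $\eta\to0$. Then $\Delta c=o(\eta)$, and (28) gives $N=o(\eta)$.

Let $x$ be any fixed affine function of $(s,b,c)$. Each $X_k$ and each $\psi_i(X_k)$ is such a function. We have $\Delta x=o(\eta)$. Since $w(x)=U(s+x;c,s,c^{(4)})$, and $U$ is jointly convex and Lipschitz,
$$\Delta[w(x)]\ge-o(\eta).$$
Consequently, *if a combination of $\Delta[w(\psi_1(x))]$ and $\Delta[w(\psi_2(x))]$ with fixed positive coefficients is $o(\eta)$, then each of them is $o(\eta)$.*

The second equation of (12) gives $\Delta[R(b)]=o(\eta)$. Since $L^{(i)}(b)=s+\psi_i(X)$, this means
$$\mu_1\Delta[w(\psi_1(X_n))]+\mu_2\Delta[w(\psi_2(X_n))]=o(\eta).$$
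Hence $\Delta[w(X_{n-1})]=o(\eta)$.

Now suppose $\Delta[w(X_k)]=o(\eta)$ for some $k\ge1$. Near $\Lambda^*$ we have $X_k>0$, so the positive part in (22) can be dropped:
$$w(X_k)=\text{an affine function of }(s,b,c,c^{(4)})+g_1w(\psi_1(X_k))+g_2w(\psi_2(X_k)).$$
It follows that $\Delta[w(X_{k-1})]=o(\eta)$. By induction, $\Delta[w(X_0)]=o(\eta)$, which contradicts (29).

So every subinterval contains a point where $c$ is not differentiable. In particular, the concave function $c$ is affine on no interval, and is therefore strictly concave. ∎

### B.3 Proof of Theorem 4.3

**Admissible intervals exist.** Here $\lambda_2+\lambda_1\lambda_2-1=\beta^{-1}+\beta^{-3}-1>0.18$. Take $\mu_1,\mu_2,\mu_4,\gamma^{(3)},\gamma^{(4)}$ and $\Lambda^{(3)}$ from (3). Choose $(\bar d_1,\bar d_2)=(10,-1)$ and $h$ large, and solve for $\Lambda^{(1)}$ and $\Lambda^{(2)}$. Then (A1)–(A3) hold, and we take $\mathcal K$ to be a small compact neighbourhood of this core vector.

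By (16), $F^{(3)}$ has finitely many linear pieces exactly when $\Xi\cap[0,X]$ is finite.

**Sufficiency.** Suppose $d_2/d_1\in\mathbb Q(\beta)$. Multiplying $d_1$ and $d_2$ by a positive constant multiplies $\Xi$ by the same constant. So we may assume $d_1,d_2\in\mathbb Z[\beta]$, and then $\Xi\subset\mathbb Z[\beta]$.

The other two conjugates of $\beta$ have modulus less than one. Under the corresponding embeddings, $\varphi_1(x)=\beta^2(x-d_1)$ and $\varphi_2(x)=\beta(x-d_2)$ become contractions. Every point of $\Xi$ is the image of $0$ under a composition of these maps, so its other two conjugates are uniformly bounded. Only finitely many elements of $\mathbb Z[\beta]$ have all their conjugates in a given bounded set. Hence every bounded part of $\Xi$ is finite.

**Necessity.** If $\Xi\cap[0,X]$ is finite, then the greedy orbit has $x_k=x_n$ for some $k<n$. By (25),
$$(m_{n,1}-m_{k,1})\,d_1+(m_{n,2}-m_{k,2})\,d_2=0 .$$
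The coefficients lie in $\mathbb Z[\beta]$ and are not both zero. Since $d_1d_2\ne0$, it follows that $d_2/d_1\in\mathbb Q(\beta)$.

Finally, $d_1>0>d_2$, and both are continuous and strictly decreasing in $\Lambda^{(3)}$. So $d_2/d_1$ is continuous and strictly decreasing. The preimage of $\mathbb Q(\beta)$ is therefore countable and dense. ∎
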